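# Discrete local minimization of polynomials of unrestricted degree is PLS-complete in three variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Discrete filled function and global descent methods treat a nonlinear integer program through a sequence of local searches with unit steps along the coordinate axes. This paper determines the number of variables at which one such search becomes hard for polynomial objectives. The polynomial is given by the list of all its coefficients, its degree is part of the input, and the feasible set is a box with bounds written in binary. In two variables, a discrete local minimizer can be found in polynomial time. In three variables, we prove that the problem is PLS-complete. It remains PLS-hard without constraints for coercive polynomials. The reduction puts the solutions of a local search instance in one-to-one correspondence with the discrete local minimizers of a single trivariate polynomial. The degree of this polynomial grows polynomially with the instance, and nothing is claimed for fixed degree.

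**Keywords** Discrete local minimizer · Nonlinear integer programming · Polynomial optimization · Fixed dimension · PLS-completeness

## 1 Introduction

We study the discrete local minimization problem

$$(LM)\qquad \text{find } x^*\in\mathbb X \text{ such that } f(x^*)\le f(x^*\pm e_i)\text{ whenever }x^*\pm e_i\in\mathbb X,$$

where $e_1,\dots,e_n$ are the unit vectors, under two assumptions.

**Assumption 1** $\mathbb X\subset\mathbb Z^n$ is a nonempty box whose bounds are written in binary. The number $n$ of variables is fixed.

**Assumption 2** $f$ is a polynomial with rational coefficients, given by the list of all its coefficients up to its degree. The degree is part of the input and is therefore at most the input length.

Problem $(LM)$ is the basic step of the discrete versions [18, 21] of Ge's filled function method [8], and of the discrete global descent method of Ng, Li and Zhang [17]. These methods begin by solving $(LM)$, and then use an auxiliary function to reach a better solution of $(LM)$. Several test problems in [17] are polynomials in two or four variables on grids with thousands of points per side. It is natural to ask whether, with so few variables, the local phase can always be completed in time polynomial in the number of digits.

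For global minimization in fixed dimension, much is known. Linear objectives can be minimized over the integer points of a polytope in polynomial time [13], and so can quadratic and cubic objectives (see [1, 2]). Quartic objectives are NP-hard already in two variables [5], by a theorem of Manders and Adleman on quadratic congruences [16]. That reduction says nothing about $(LM)$, for the reason shown in the next example.

**Example 1** Let $f(x,y)=(x^2-1-15y)^2$ on the box $8\le x\le15$, $0\le y\le15$. The congruence $x^2\equiv1\pmod{15}$ has two solutions in this range, and they give the global minimizers. Now take any $x$ in the range, and let $y$ be the integer nearest to $(x^2-1)/15$. Then $|x^2-1-15y|\le7$, and every feasible unit step changes $x^2-1-15y$ by at least 15. Thus each of the eight values of $x$ gives a strict local minimizer.

The complexity of local search is described by the class PLS [11]. Local minimization of a quadratic function of binary variables is PLS-complete when the number of variables is unbounded [20]. Hardness results for continuous local search in the plane [6, 9, 10] use objectives that are evaluated by circuits, so that a computation can be placed inside the objective. In $(LM)$ there is neither a large number of variables nor a circuit.

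In this paper we prove that, under Assumptions 1 and 2, $(LM)$ is PLS-complete for every $n\ge3$. A bisection solves it in polynomial time for $n\le2$, so three is the exact threshold unless all of PLS is solvable in polynomial time. The reduction preserves the number of solutions. Consequently, global minimization of a trivariate polynomial with only one discrete local minimizer is at least as hard as general local search with a unique solution. We also show that passing from one local minimizer to a better one is PLS-hard, even if a better point is supplied.

Several ingredients come from earlier work. The coding of bits by roots of quadratic congruences is that of [16]. Working with two copies of a circuit goes back to [12], and evaluating it one gate at a time is used in [14, 19]. Laying a computation along descending paths in a low-dimensional domain is familiar from [6, 9, 10]. Two devices are, to our knowledge, new. The first is a network of axis-parallel lines on which two coordinates certify the state of a computation while the third moves. The second is a polynomial penalty that vanishes on this network and has none of the extra local minimizers seen in Example 1.

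Section 2 gives definitions and an arithmetic coding of local search. In Sect. 3 we construct the polynomials and verify three conditions on them. Section 4 contains the complexity theorems, the algorithm for two variables, and the consequences for global descent. Section 5 concludes.

## 2 Preliminaries

### 2.1 Discrete optimization

**Definition 1** A STEP changes one coordinate of a grid point by one grid unit. A point of a set is a (DISCRETE) LOCAL MINIMIZER of $f$ over that set if no step within the set decreases $f$. It is STRICT if every such step increases $f$.

All polynomials below have rational coefficients. A polynomial and its derivatives can be bounded on a box by summing the absolute values of their terms. These bounds have polynomial bit length, and we use them whenever a parameter is chosen sufficiently small or large.

### 2.2 Local search problems

**Definition 2** An instance of LOCALOPT consists of Boolean circuits computing a map $S$ from the binary strings of a given length to themselves, and a value $V(w)\in\{0,\dots,2^l-1\}$ for each such string $w$. A SINK is a string with $V(S(w))\ge V(w)$. The task is to find a sink.

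LocalOpt is PLS-complete [4, 11]. We fix an instance of it. Polynomial time and polynomial size refer to the length of this instance.

**Definition 3** A TEST is a linear form in a vector of bits whose coefficients are nonnegative integers of polynomially bounded sum. A PROGRAM is a directed graph with the following data.

- Each node $v$ has a set $B_v$ of bit vectors, defined by conditions of the form "a test takes a value in a given set".
- Each node $v$ has a test $\lambda_v$. Some of its possible values, including all its values on $B_v$, are designated as OUTCOMES of $v$.
- The outcome 0 of one node $v_0$ is HALTING. The non-halting outcomes of each node correspond one-to-one to the arcs leaving it.
- Each arc has an INCREMENT, a vector with entries in $\{0,\pm1\}$.

### 2.3 Preliminary results

**Lemma 1** *One can construct in polynomial time a program, distinct nonzero integer labels $\pi_v$ of polynomially bounded magnitude, and a cost $\kappa(v,b)$ with the following properties. The cost is a node weight plus a linear form in $b$, all with nonnegative integer coefficients.*

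(a) *Every arc $(v,v')$ joins labels of opposite signs, and different arcs have different values of $\pi_{v'}-\pi_v$.*

(b) *If $b\in B_v$ and the outcome $\lambda_v(b)$ selects the arc $(v,v')$ with increment $d$, then $b+d\in B_{v'}$ and $\kappa(v',b+d)=\kappa(v,b)-1$.*

(c) *From each string $w$ one can compute in polynomial time a vector $b_w\in B_{v_0}$ that contains $w$ in fixed positions. The cost $\kappa(v_0,b_w)$ is a fixed positive integer times $V(w)$. The halting vectors in $B_{v_0}$ are exactly the $b_w$ for which $w$ is a sink.*

*Proof* Call a pair $(w,t)$ admissible if $V(w)\le t<2^l$, and final if $w$ is a sink and $t=V(w)$. The successor of an admissible, non-final pair is $(w,t-1)$ if $w$ is a sink, and $(S(w),t-1)$ otherwise. It is again admissible.

Take a circuit with gates of fan-in at most two and input $(w,t)$. Let it compute an admissibility bit, the bits of the successor, and bits $a_1,\dots,a_l$. Here $a_i=1$ means that the pair is not final and that the lowest 1 of $t$ is in position $i$. Order the wires with the bits of $t$ first, then those of $w$, and then the gates in topological order.

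The vector $b$ consists of two blocks, *old* and *new*, each with one bit per wire. A block is correct if it satisfies all gate relations and its admissibility bit is 1. The main nodes $v_0,\dots,v_{L-1}$ carry out the following instructions cyclically.

1. At $v_0$, the set $B_{v_0}$ requires that *old* is correct and that *new* equals *old*. The test is $\sum_i i\,a_i$, read from *old*, with outcomes $0,\dots,l$. Outcome $i>0$ subtracts 1 from the counter $t$ in *new*, by clearing its bit $i$ and setting the lower bits.
2. For each remaining wire in order, a node overwrites that bit of *new*. An input bit is copied from the successor output of *old*, and a gate bit is evaluated from earlier bits of *new*. The set $B_v$ requires that *old* is correct, that $\sum_i i\,a_i\neq0$ in *old*, and that all earlier bits of *new* satisfy these copy or gate relations.
3. For each wire in order, a node copies that bit from *new* to *old*. The set $B_v$ requires that *new* is correct and that the blocks agree on all earlier wires.

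A relation among three bits is a condition on the test formed by reading them as a binary number. In instructions 2 and 3, the increment is determined by one such test. Each instruction takes a vector satisfying its own requirements to one satisfying those of the next instruction.

For each non-halting outcome of $v_i$, insert a separate relay node between $v_i$ and $v_{i+1}$, with indices taken modulo $L$. The arc into the relay carries the increment. The relay has the set $B_{v_{i+1}}$, the zero test, and one outgoing arc with zero increment. Label $v_i$ by $-(i+1)$ and the $j$th relay by $Lj$. The differences along arcs are $\pm(Lj+i+1)$, which proves (a).

Let $\kappa$ be $2L$ times the counter in *new*, plus the number of arcs from the current node to $v_0$. This gives (b). Finally, let both blocks of $b_w$ be the evaluation of the circuit at $(w,V(w))$. This gives (c). □

The next lemma expresses the program through the fractional part of one univariate polynomial. A number is dyadic if it is an integer divided by a power of 2.

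**Lemma 2** *One can compute in polynomial time univariate polynomials $P$ and $c$, integers $4\le R\le N$ with $N/R$ a polynomially bounded integer, a finite set $\mathcal R\subset\mathbb Q\cap(0,\tfrac14]$, an element $\rho_0\in\mathcal R$, and integers $\delta_\rho$ for $\rho\in\mathcal R\setminus\{\rho_0\}$, for which the following holds. There is a set of integers, called* STATES, *each with a* TYPE *in $\mathcal R$, such that:*

(a) *For $\rho\in\mathcal R$, a dyadic number $k$ with $|k|\le30N$ satisfies $P(k)-\rho\in\mathbb Z$ if and only if it is a state of type $\rho$. Every state satisfies $R\le|k|\le N$.*

(b) *If $k$ has type $\rho\ne\rho_0$, then $k'=k+\delta_\rho$ is a state of the opposite sign, and $c(k')\le c(k)-4$.*

(c) *The numbers $0$ and $\delta_\rho$ $(\rho\neq\rho_0)$ lie in $[-N,N]$ and differ pairwise by at least $R$.*

(d) *Each string $w$ has a state $k_w$, and $w$ and $k_w$ can be computed from each other in polynomial time. The states of type $\rho_0$ are exactly the $k_w$ for which $w$ is a sink. If $V(w)<V(w')$, then $c(k_w)\le c(k_{w'})-4$.*

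*Proof* Append one bit $b_v$ for each node of the program, and write $b\in\{0,1\}^m$ for the whole vector. Call $b$ valid if exactly one node bit $b_v$ is 1 and the other part of $b$ lies in $B_v$. The cost is now a linear form $\sum\kappa_ib_i$, and each arc adds a fixed vector in $\{0,\pm1\}^m$. Put $\pi_i=\pi_v$ if $i$ is the position of $b_v$, and $\pi_i=0$ in the other positions.

We use two kinds of tests. The *checks* are as follows:

- the test $\sum_vb_v$, with allowed value 1;
- for each condition "$\lambda\in O$" defining $B_v$, the test $2\lambda+b_v$, whose allowed values are the even numbers and $2O+1$.

Thus $b$ is valid exactly when it passes all checks. The *readout* of $v$ is the test $2\lambda_v+b_v$.

Give each check and readout $\lambda=\sum\lambda_ib_i$ its own odd prime $p_\lambda>4\sum\lambda_i$. Choose further distinct odd primes $p_1,\dots,p_m$. All these primes can be taken of polynomially bounded magnitude. By interpolation modulo $p_\lambda$, choose an integer polynomial $\phi_\lambda$ of degree less than $p_\lambda$ with the following values on $0,\dots,p_\lambda-1$. For a check, it is 0 at the allowed values and 1 elsewhere. For a readout, it is 0 at even values and equals its argument at odd values.

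Associate with outcome $a$ of node $v$ the fraction $(2a+1)/p_\lambda$, where $\lambda$ is the readout of $v$. These distinct fractions form $\mathcal R$, and $\rho_0$ is the fraction of the halting outcome.

By Hermite interpolation, let $q$ satisfy $q(\pi_v)=0$ and $q'(\pi_v)=1$ for all $v$. Let the integer $\bar q\ge1$ bound $|q''|$ within distance 1 of the labels. Put

$$M_0=\prod_\lambda p_\lambda,\qquad \bar\kappa=1+\sum_i\kappa_i,\qquad J=4\bar q\bar\kappa^2,\qquad n_0=1+4\sum_v|\pi_v|.$$

Take the least integer $g$ with $2^{g-1}>620\,mn_0JM_0$, and set

$$M_1=\prod_ip_i^{\,g},\qquad \mu=20m\max_i\frac{M_0M_1}{p_i^{\,g-1}},\qquad R=J\mu,\qquad N=n_0R.$$

Then $31N<M_1$. The Chinese remainder theorem gives integers $\theta_i$ such that

$$\theta_i\equiv0\pmod{M_1/p_i^{\,g}},\qquad\theta_i\equiv1\pmod{p_i},\qquad\theta_i\equiv\lambda_i\pmod{p_\lambda}\ \text{ for all }\lambda,$$

$$0\le\theta_i-4R\pi_i-\mu\kappa_i<\frac{\mu}{20m}.\tag{1}$$

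In particular, every $b\in\{0,\pm1\}^m$ satisfies

$$|\theta\cdot b-4R\,\pi\cdot b|\le\mu\bar\kappa\le R/4,\qquad|\theta\cdot b|\le N.\tag{2}$$

The states are the numbers $\theta\cdot b$ with $b$ valid. The type of a state is the fraction of its outcome. The shift $\delta_\rho$ is the product of $\theta$ with the vector added by the corresponding arc. With an integer $d$ larger than 2 and all $p_\lambda$, define

$$P(t)=t^d+\sum_{i=1}^m\frac{t(t-\theta_i)}{p_i^{\,g}}+\sum_\lambda\frac{\phi_\lambda(t)}{p_\lambda},\qquad c(t)=20J\,q\!\left(\frac t{4R}\right).$$

Suppose that $k$ is dyadic, $|k|\le30N$ and $P(k)-\rho\in\mathbb Z$. The polynomial $P-\rho$ is monic and its coefficients have odd denominators, so $k$ is an integer. The displayed denominators in $P$ are pairwise coprime. Hence the fractional part of $P(k)$ determines each numerator modulo its denominator, and in particular $p_i^{\,g}\mid k(k-\theta_i)$.

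Since $p_i\nmid\theta_i$, we get $k\equiv b_i\theta_i\pmod{p_i^{\,g}}$ with $b_i\in\{0,1\}$. Thus $k\equiv\theta\cdot b\pmod{M_1}$, and $31N<M_1$ forces $k=\theta\cdot b$. Now $k\equiv\lambda(b)\pmod{p_\lambda}$ for every $\lambda$. Therefore $b$ passes all checks and has the outcome belonging to $\rho$. The converse follows by substitution.

The size and sign statements in (a)–(c) follow from (2) and Lemma 1(a). For valid $b$ at node $v$, (1) gives

$$\frac{\theta\cdot b}{4R}=\pi_v+\frac{\kappa\cdot b+\xi}{4J},\qquad0\le\xi\le\frac1{20}.$$

By Taylor's formula,

$$|c(\theta\cdot b)-5\,\kappa\cdot b|\le\frac14+\frac{10\bar q\bar\kappa^2}{16J}\le\frac12.$$

This proves the inequalities for $c$, where $k_w$ is the state of $(v_0,b_w)$. The bits of a state $k$ are recovered by testing which $p_i$ divide $k$. □

## 3 A family of trivariate polynomials and its properties

It is convenient to use a grid of mesh $h$, where $1/h$ is a power of 2. The variables are rescaled to integers in Sect. 4. Let

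$$\mathbb G=\{(x,y,z)\in h\mathbb Z^3:\ |x|\le6N,\ |y|\le3N,\ |z|\le20N\}.$$

For a state $k$, put $\hat k=k+h\lfloor P(k)\rfloor$. Choose $h\le2^{-12}$ so small that

$$h(|P|+1)\le\tfrac14,\quad h|P'|\le\tfrac12\quad\text{on }[-30N,30N],\qquad|c(\hat k)-c(k)|\le\tfrac14\ \text{ for all states }k.\tag{3}$$

One further requirement on $h$ is made in (7).

Each state $k$ has up to four TRACKS. A track is the part of $\mathbb G$ on an axis-parallel line, and one of its points is its GOAL.

| Track | Line | Goal | Present |
|---|---|---|---|
| $T_1(k)$ | $x=k,\ y=\hat k$ | $z=k+10N$ | always |
| $T_2(k)$ | $y=\hat k,\ z=k+10N$ | $x=k'$ | unless $k$ has type $\rho_0$ |
| $T_3(k)$ | $x=k',\ y=\hat k$ | $z=\widehat{k'}-10N$ | unless $k$ has type $\rho_0$ |
| $T_4(k)$ | $x=k,\ z=\hat k-10N$ | $y=\hat k$ | always |

In the sequence

$$T_4(k),\ T_1(k),\ T_2(k),\ T_3(k),\ T_4(k'),\tag{4}$$

the goal of each track lies on the next track and is not the goal of that track. For a state of type $\rho_0$, the sequence stops at $T_1(k)$.

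The RETURN PLANE is the part of $\mathbb G$ with $y=-2N$. Let $k_0$ be the state of the all-zero string. The ENTRY POINT $(k_0,-2N,\hat k_0-10N)$ is the point where $T_4(k_0)$ meets this plane. Let $\mathbb T$ be the union of the return plane and all tracks.

A step is SAFE if the new absolute value of the changed coordinate is at most the larger of its old absolute value and $0.9$ times its bound in $\mathbb G$. Safe steps stay in $\mathbb G$. Steps towards a goal, the return plane or the entry point are safe.

**Definition 4** Polynomials $\Xi$ and $F$ form a DESCENT PAIR if they satisfy the following conditions.

(C1) $\Xi\ge0$, and the zeros of $\Xi$ in $\mathbb G$ are exactly the points of $\mathbb T$.

(C2) At every point of $\mathbb G\setminus\mathbb T$, some safe step decreases $\Xi$.

(C3) $F$ decreases with every step along a track towards its goal, and with every step in the return plane towards the entry point. At the goal of $T_1(k)$, we have $|F-c(k)-1|\le1$.

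We construct $\Xi$ from the polynomials

$$\begin{aligned}
A^1_\rho&=(x-y)/h+P(x)-\rho, &&\rho\in\mathcal R,\\
A^2_\rho&=(z-10N-y)/h+P(z-10N)-\rho, &&\rho\in\mathcal R\setminus\{\rho_0\},\\
A^3_\rho&=(x-\delta_\rho-y)/h+P(x-\delta_\rho)-\rho, &&\rho\in\mathcal R\setminus\{\rho_0\},\\
A^4_\rho&=(z+10N-x)/h-P(x)+\rho, &&\rho\in\mathcal R.
\end{aligned}$$

We call them RESIDUALS and denote their number by $\nu$. Let $M$ be a common denominator of $\mathcal R$ and the coefficients of $P$, and put $r=h^{\deg P}/(MR)$. On $\mathbb G$, all residuals take values in $r\mathbb Z$. The next three subsections establish (C1)–(C3).

### 3.1 The penalty polynomial satisfies condition (C1)

A squared residual traps a search at grid points where the residual is small but nonzero. We replace the square by a polynomial whose zero at the origin is too narrow to trap any nonzero multiple of $r$. Those values are led into a wide, almost flat basin around a point $-a$.

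Given numbers $a,C$ and a polynomial $\psi$, we use the following terms. A MOVE changes a real number $u$ by at most 2. It is INWARD if it has length at least $\frac12$ and is directed towards $-a$. The number $u$ is $\tau$-CALM if every move from $u$ multiplies $\psi$ by at most $e^{C\tau}$.

**Lemma 3** *Let $1/r\ge2^{12}$ be an integer. In time polynomial in $\log(1/r)$, one can compute a number $a$, a positive integer $C=O(\log^2(1/r))$, and a polynomial $\psi\ge0$ with $\psi(0)=0$, such that every $u\in r\mathbb Z\setminus\{0\}$ has the following properties.*

(a) $\psi(u)>0$.

(b) *If $|u+a|\ge2$, then no inward move from $u$ increases $\psi$.*

(c) *Let $r\le\tau\le1/C$. If $u$ is not $\tau$-calm, then $|u|<1/\tau$, $|u+a|\ge3$, and every inward move from $u$ multiplies $\psi$ by at most $e^{-\tau}$.*

*Proof* Put

$$K=\lceil\log_2(1/r)\rceil,\quad a=K+\frac r4,\quad B=\frac{12a^2}{r^2},\quad j=1+2\lceil\log_2B\rceil,\quad C=2^{50}jK.$$

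Write $t=|u+a|$, $s=(t/a)^{2K}$ and $\sigma=s^j$, and define

$$\psi(u)=(1+s)\,\Theta(\sigma),\qquad\Theta(\sigma)=(1-\sigma)^2(1+B\sigma).$$

This is a nonnegative polynomial in $u$, and it vanishes at 0.

Let $u\in r\mathbb Z\setminus\{0\}$. Since $2a\in r\mathbb Z+r/2$, we have $|t-a|\ge r/2$, and hence $|1-\sigma|\ge r/(2a)$. If $\sigma\le\frac12$, then $\Theta(\sigma)\ge1-2\sigma+B\sigma/4$. If $\sigma\ge\frac12$, then $\Theta(\sigma)\ge B\sigma r^2/(4a^2)=3\sigma$. In both cases

$$\Theta(\sigma)\ge1+\sigma,\tag{5}$$

which proves (a).

Suppose that $t\ge2$. An inward move leads to a value $t'$ with $0\le t'\le t-\frac12$. It decreases $s$ and replaces $\sigma$ by some $\sigma'<\sigma$. If $\sigma'\ge1$, then $\Theta(\sigma')\le\Theta(\sigma)$, because $\Theta$ increases on $[1,\infty)$. Otherwise $t<a+2\le2K$, so

$$\sigma'\le\sigma\left(1-\frac1{2t}\right)^{2Kj}\le\sigma e^{-j/2}\le\sigma/B.$$

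By (5), $\Theta(\sigma')\le1+B\sigma'\le\Theta(\sigma)$. Thus an inward move does not increase the factor $\Theta$, and (b) follows.

For (c), put $\varphi(t)=(K/t)\min\{s,1\}$, with $\varphi(0)=0$. We have $\frac d{dt}\log(1+s)\ge\varphi(t)$. Also

$$\frac d{dt}\log\psi=\frac{2K}t\left(\frac s{1+s}+\frac{jB\sigma}{1+B\sigma}+\frac{2j\sigma}{\sigma-1}\right).$$

If $t\le a-1$, then $s\le\frac12$ and $B\sigma\le s$. If $t\ge a+1$, then $s\ge2$. In either case the bracket has absolute value at most $6j\min\{s,1\}$. Therefore

$$\left|\frac d{dt}\log\psi\right|\le12j\,\varphi(t)\qquad\text{for }|t-a|\ge1.\tag{6}$$

Now assume that $u$ is not $\tau$-calm. If $|u|\ge1/\tau$, then $t\ge|u|/2\ge a+1$ throughout any move. By (6), the move changes $\log\psi$ by at most $48jK/|u|\le C\tau$. Hence $|u|<1/\tau$.

If $t\le a/2$, every move stays in the range $t\le2a/3$. There $\varphi\le(2/3)^{2K-1}\le r\le\tau$, and (6) again makes $u$ calm. Hence $t>a/2\ge6$.

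On the range $t\ge a/2-2$, the function $\log\varphi$ has Lipschitz constant at most 6. Thus $\varphi$ changes by a factor of at most $e^{12}$ during a move from $u$, and $\varphi\ge e^{-19}$ whenever $|t-a|\le3$.

Suppose that $\varphi(t)<e^{13}\tau$. Since $\tau\le1/C<e^{-32}$, this implies $|t-a|>3$. By (6), any move then changes $\log\psi$ by at most $24je^{25}\tau\le C\tau$, a contradiction. Therefore $\varphi(t)\ge e^{13}\tau$. An inward move decreases $\log(1+s)$ by at least $\frac12e^{-12}\varphi(t)\ge\tau$, and it does not increase $\Theta$. □

Put $Z=R/h$. Our last requirement on $h$ is

$$Z\ge8\nu^2C^3.\tag{7}$$

Since $C=O\big((\deg P\cdot\log(1/h)+\log(MR))^2\big)$, requirements (3) and (7) can be met with $\log(1/h)$ polynomially bounded. Define

$$\Xi=(y+2N)^E\prod_A\psi(A),\qquad E=42\,(N/R)\,\nu^3C^3,$$

where $A$ runs over the residuals. The exponent $E$ is even and polynomially bounded.

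**Theorem 4** *The polynomial $\Xi$ satisfies condition* (C1).

*Proof* By Lemma 3(a), a point of $\mathbb G$ is a zero of $\Xi$ exactly when it lies on the return plane or some residual vanishes there.

Suppose that $A^i_\rho=0$, and let $k$ be the argument of $P$ in $A^i_\rho$. It is dyadic, and $|k|\le30N$. The term divided by $h$ is an integer, so $P(k)-\rho\in\mathbb Z$. By Lemma 2(a), $k$ is a state of type $\rho$, and $P(k)-\rho=\lfloor P(k)\rfloor$. The equation $A^i_\rho=0$ now says that the point lies on $T_i(k)$. Conversely, $A^i_\rho$ vanishes on $T_i(k)$ for every state $k$ of type $\rho$. □

### 3.2 The penalty polynomial satisfies condition (C2)

**Theorem 5** *The polynomial $\Xi$ satisfies condition* (C2).

*Proof* Call $A^2_\rho,A^4_\rho$ the $z$-residuals and $A^1_\rho,A^3_\rho$ the $x$-residuals. By (3), a step in $\mathbb G$ changes every residual by at most 2. A positive $z$-step increases every $z$-residual by at least $\frac12$ and leaves the $x$-residuals unchanged. A positive $x$-step increases every $x$-residual by at least $\frac12$.

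Divide the residuals into clusters. For each $i\in\{1,2,4\}$, the $A^i_\rho$ form one cluster, and each $A^3_\rho$ is a cluster by itself. Members of a cluster differ by constants of absolute value at most $\frac14$.

By (3), $hA$ is within $\frac14$ of the linear expression in the definition of $A$. For different $x$-clusters, these expressions differ by at least $R$, by Lemma 2(c). For the two $z$-clusters, they differ by at least $11N$. Consequently,

$$|A-A'|\ge3Z/4\quad\text{on }\mathbb G\tag{8}$$

whenever $A,A'$ lie in different $x$-clusters or in different $z$-clusters.

Put $\tau_i=2(2\nu C)^i/Z$ for $i=0,1,2$. By (7) and the definition of $r$, these numbers lie in $[r,1/C]$. Fix a point of $\mathbb G\setminus\mathbb T$. All residuals are nonzero there. Consider the following three cases.

*Case (i): some $z$-residual $A$ is not $\tau_1$-calm.* Lemma 3(c) gives $|A|<1/\tau_1\le Z/4$, so $|z|\le17N$. The $z$-step that moves $A$ inward is therefore safe. It multiplies $\psi(A)$ by at most $e^{-\tau_1}$.

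Since $|A+a|\ge3$, Lemma 3(b) applies to the other members of the same cluster, and their factors do not increase. By (8), the members of the other $z$-cluster have absolute value greater than $Z/2=1/\tau_0$. They are thus $\tau_0$-calm. All remaining factors are unchanged, so $\Xi$ is multiplied by at most

$$\exp(-\tau_1+\nu C\tau_0)<1.$$

*Case (ii): all $z$-residuals are $\tau_1$-calm, and some $x$-residual $A$ is not $\tau_2$-calm.* Again $|A|<Z/4$, which now gives $|x|\le5N$. Take the safe $x$-step that moves $A$ inward. As in Case (i), the other factors in its cluster do not increase, and the other $x$-clusters are $\tau_0$-calm. Hence $\Xi$ is multiplied by at most

$$\exp(-\tau_2+\nu C\tau_1)<1.$$

*Case (iii): neither of the above holds.* Then all residuals are $\tau_2$-calm. Take the $y$-step towards the return plane. Since $|y+2N|\le5N$, it multiplies $\Xi$ by at most

$$\exp\left(-\frac{Eh}{5N}+\nu C\tau_2\right)=\exp\left(\Big(8-\frac{42}5\Big)\frac{\nu^3C^3}Z\right)<1.\qquad\square$$

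### 3.3 The guiding polynomial satisfies condition (C3)

Choose a polynomial $\Delta$ with $\Delta(\rho)=\delta_\rho$ for all $\rho\in\mathcal R\setminus\{\rho_0\}$, and put

$$\varrho(y,z)=(z-10N-y)/h+P(z-10N).$$

On $T_2(k)$, the value of $\varrho$ is the type of $k$. For $i=1,\dots,4$, define

$$G_i=c_i+\varepsilon o_i+\varepsilon^2g_i^2$$

from the following table. Indices are read modulo 4.

| $i$ | $c_i$ | $o_i$ | $g_i$ |
|---|---|---|---|
| 1 | $c(y)+1$ | $xy$ | $z-x-10N$ |
| 2 | $c(y)$ | $z$ | $x-z+10N-\Delta(\varrho(y,z))$ |
| 3 | $c(x)+3$ | $-xy$ | $z+10N-x-hP(x)$ |
| 4 | $c(x)+2$ | $-z$ | $y-x-hP(x)$ |

Here $0<\varepsilon\le1$ is so small that $\varepsilon|o_i|\le\frac18$ and $\varepsilon g_i^2\le h/2$ on $\mathbb G$. Thus $|G_i-c_i|\le\frac14$. Put $\gamma=\varepsilon^2h^2/2$.

On $T_1(k),\dots,T_4(k)$, use respectively the running coordinate

$$t=z,\qquad t=x\operatorname{sgn}k',\qquad t=-z,\qquad t=y\operatorname{sgn}k.$$

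In each case, the goal has coordinate $t^*\ge R/2$.

**Lemma 6** *On every track $T_i(k)$:*

(a) $G_{i-1}>G_i$;

(b) *each step that increases $t$ decreases $G_{i-1}$ by at least $\gamma$;*

(c) *each step towards the goal decreases $G_i$ by at least $\gamma$.*

*Proof* On the four tracks, $c_{i-1}-c_i$ equals respectively

$$c(k)-c(\hat k)+1,\qquad1,\qquad c(\hat k)-c(k')-3,\qquad1.$$

Each is at least $\frac34$, by (3) and Lemma 2(b). This proves (a).

Along $T_i(k)$, the function $c_{i-1}$ is constant and $o_{i-1}$ is linear in $t$. The four slopes are $-1,-|\hat k|,-1,-|k|$. A step that increases $t$ therefore changes $G_{i-1}$ by at most $-\varepsilon h+\varepsilon h/2\le-\gamma$. This proves (b).

Finally, $c_i$ and $o_i$ are constant along $T_i(k)$, and $g_i=\pm(t-t^*)+\xi$ for a constant $\xi$ with $|\xi|\le h/4$. Each step towards the goal thus decreases $g_i^2$ by at least $h^2/2$, which proves (c). □

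Let $\bar G\ge1$ bound all $|G_i|$ on $\mathbb G$, and put $\eta=\gamma/(16\bar G)$ and $t_0=R^2/(72N^2)$. Consider the integrated Landau kernel

$$\chi(t)=\int_{-1}^t(1-s^2)^{D_1}\,ds\Big/\int_{-1}^1(1-s^2)^{D_1}\,ds.$$

This polynomial increases from 0 to 1 on $[-1,1]$. Its denominator is at least $2/(D_1+1)$, so

$$\chi(-t_0)=1-\chi(t_0)\le(D_1+1)e^{-D_1t_0^2}\le\eta$$

for a polynomially bounded $D_1$. With $\alpha=\chi(z/(20N))$ and $\beta=\chi(xy/(18N^2))$, define

$$G=\alpha\beta G_1+\alpha(1-\beta)G_2+(1-\alpha)(1-\beta)G_3+(1-\alpha)\beta G_4,$$

$$W(x,z)=\bar G+1+(x-k_0)^2+(z-\hat k_0+10N)^2-G(x,-2N,z),$$

$$F=G+\left(\frac{3N-y}{5N}\right)^{D_2}W(x,z).\tag{9}$$

On $\mathbb G$ we have $W\ge1$. Choose a polynomially bounded $D_2$ with $0.9^{D_2}W\le\gamma/4$ on $\mathbb G$.

**Theorem 7** *The polynomial $F$ satisfies condition* (C3).

*Proof* On $T_1(k)$ and $T_3(k)$, the weight $\beta$ is within $\eta$ of 1 and 0, respectively. On $T_2(k)$ and $T_4(k)$, the same holds for $\alpha$. Thus, on $T_i(k)$, the polynomial $G$ is within $2\eta\bar G$ of

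$$\tilde G=(1-\omega)G_{i-1}+\omega G_i,$$

where $\omega$ is respectively $\alpha$, $1-\beta$, $1-\alpha$ or $\beta$. In every case $\omega$ is a nondecreasing function of $t$ with values in $[0,1]$, and $\omega\ge1-\eta$ for $t\ge R/2$.

Consider a step towards the goal. If it starts at $t<t^*$, it decreases both $G_{i-1}$ and $G_i$ by at least $\gamma$, and it moves weight to the smaller of the two. Hence $\tilde G$ decreases by at least $\gamma$. If it starts at $t>t^*$, then $G$ is within $4\eta\bar G$ of $G_i$ at both ends. In either case, $G$ decreases by at least $\gamma-8\eta\bar G=\gamma/2$.

The second term of (9) lies in $[0,\gamma/4]$ when $y\ge-3N/2$. A step towards a goal either has both ends in this region or is a positive $y$-step on a track $T_4(k)$. In the latter case the second term does not increase. Therefore $F$ decreases with every step towards a goal.

On the return plane, $F$ is a constant plus the squared distance to the entry point. Finally, at the goal of $T_1(k)$,

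$$|F-c(k)-1|\le\gamma/4+4\eta\bar G+\tfrac14+\tfrac14\le1.\qquad\square$$

## 4 Complexity of discrete local minimization

### 4.1 Three variables

**Theorem 8** *From an instance of* LocalOpt, *one can compute in polynomial time a coercive polynomial $f$ in three variables, with integer coefficients and polynomially bounded degree, and a box $\mathbb X\subset\mathbb Z^3$. There is an injective map $w\mapsto p(w)\in\mathbb X$, computable and invertible in polynomial time, such that:*

(a) *The local minimizers of $f$, both over $\mathbb X$ and over $\mathbb Z^3$, are exactly the points $p(w)$ for which $w$ is a sink. All of them are strict.*

(b) *If $V(w)<V(w')$, then $f(p(w))<f(p(w'))$.*

*Proof* By Theorems 4, 5 and 7, $(\Xi,F)$ is a descent pair. Let $Q$ be a positive integer that clears the denominators of $\Xi(hx,hy,hz)$, and let $\bar F$ bound $|F|$ on $\mathbb G$. Put

$$f_0=F+Q(2\bar F+1)\,\Xi.$$

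If two points of $\mathbb G$ have different values of $\Xi$, the one with the smaller value of $\Xi$ has the smaller value of $f_0$. Let $p(w)$ be the goal of $T_1(k_w)$.

By (C2), every point of $\mathbb G\setminus\mathbb T$ has a safe step that decreases $f_0$. On $\mathbb T$ we have $f_0=F$. By (C3), such a step also exists at every point of the return plane other than the entry point, and at every point of a track other than its goal. The entry point lies on $T_4(k_0)$ and is not its goal. In view of (4) and Lemma 2(d), the only points of $\mathbb G$ that can lack a safe decreasing step are the $p(w)$ for which $w$ is a sink.

Let $w$ be a sink and $k=k_w$, so that $p(w)=(k,\hat k,k+10N)$. Its two $z$-neighbours lie on $T_1(k)$ and have larger values of $f_0$. Its other four neighbours are not on the return plane. They also lie on no track, for the following reasons.

- A track $T_1$ has integral $x$, and if $x=k$ it has $y=\hat k$.
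- No track $T_2$ has $z=k+10N$, because $k$ has type $\rho_0$.
- A track $T_3$ has $xy<0$, and a track $T_4$ has $z<0$.

These neighbours therefore have $\Xi>0$, and $p(w)$ is a strict local minimizer of $f_0$. Statement (b) holds for $f_0$ by (C3) and Lemma 2(d).

Now substitute $(x,y,z)=h(x_1,x_2,x_3)$ and multiply $f_0$ by a positive integer that clears its denominators. Keep the names $f_0$ and $p(w)$. The set $\mathbb G$ becomes an integer box $\mathbb X=\{|x_i|\le b_i,\ i=1,2,3\}$, and every strict inequality between values of $f_0$ holds with a margin of at least 1. Define

$$f=f_0+\sum_{i=1}^3\left(\frac{x_i}{0.95\,b_i}\right)^{2D}.$$

Take $D$ with $2D>\deg f_0$ and $3(18/19)^{2D}<1$. Then $f$ is coercive. A safe step increases the added sum by less than 1, and the sum is less than 1 at every $p(w)$ and its neighbours. Thus all the conclusions above remain true for $f$.

At a point outside $\mathbb X$, let $u=\max_i|x_i|/b_i>1$, and move a coordinate attaining this maximum one step towards 0. By the mean value theorem, the added sum decreases by at least $(1.04u)^{2D-1}/b_i$. At both ends of the step, $|f_0|\le\bar f\,u^{\deg f_0}$, where $\bar f$ is the sum of the absolute values of the terms of $f_0$ at $(b_1,b_2,b_3)$. If also $1.04^{2D-1}>2\bar f\max_ib_i$, the step decreases $f$. Hence there is no local minimizer outside $\mathbb X$.

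Finally, clear the denominators of $f$. All exponents in the construction are polynomially bounded, and all constants have polynomial bit length. Since there are only three variables, $f$ can be expanded into its list of coefficients in polynomial time. The first coordinate of $p(w)$ is $k_w/h$, from which $w$ is recovered by Lemma 2(d). □

### 4.2 Two variables and the threshold

For $n=2$, the following form of the divide-and-conquer search of [15] solves $(LM)$.

**Algorithm 1** *(Bisection in two variables)*

0. Let $[a,b]$ be the range of $x_1$. Write $m(t)$ for the minimum of $f(t,x_2)$ over the integer range of $x_2$.
1. If $a=b$, return a point $(a,x_2)$ at which $m(a)$ is attained.
2. Put $t=\lfloor(a+b)/2\rfloor$. If $m(t)\le m(t+1)$, set $b:=t$. Otherwise set $a:=t+1$. Go to Step 1.

**Theorem 9** *Under Assumptions 1 and 2, problem $(LM)$ is solvable in polynomial time for $n\le2$ and is PLS-complete for every $n\ge3$. With the same encoding, finding a local minimizer of a coercive polynomial over $\mathbb Z^3$ is PLS-hard.*

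*Proof* A nonconstant univariate polynomial attains its minimum over an integer interval at an endpoint or within distance 1 of a real root of its derivative. These roots can be isolated and approximated in time polynomial in the degree and the bit length [3]. This settles $n=1$ and shows that $m(t)$ is computable in polynomial time.

Algorithm 1 maintains $m(a-1)\ge m(a)$ and $m(b+1)\ge m(b)$ whenever the outer arguments are feasible. It stops after logarithmically many iterations. The point returned is minimal in its own column, and no point in an adjacent column is better. It is therefore a local minimizer.

For every fixed $n$, values and neighbours are computable in polynomial time, so $(LM)$ belongs to PLS. Theorem 8 gives both hardness statements for $n=3$. For $n>3$, add variables that do not occur in $f$. □

### 4.3 Consequences for global descent

Auxiliary functions are designed to overcome the presence of many local minimizers. The first consequence concerns instances on which there is nothing to escape from.

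**Corollary 10** *Under Assumptions 1 and 2, suppose that a polynomial-time algorithm finds the global minimizer of every trivariate instance with exactly one local minimizer. Then every instance of* LocalOpt *with exactly one sink can be solved in polynomial time.*

*Proof* For such an instance, the polynomial of Theorem 8 has exactly one local minimizer over $\mathbb X$. This point is the global minimizer, and it determines the sink. □

Local search problems with unique solutions are studied in [7]. In two variables, Algorithm 1 does find the global minimizer of every instance with exactly one local minimizer.

**Corollary 11** *Under Assumptions 1 and 2 with $n=3$, the following task is PLS-hard. Given $f$, $\mathbb X$, a local minimizer $x^*$, and a point $x'\in\mathbb X$ with $f(x')<f(x^*)$, find a local minimizer $x^{**}$ with $f(x^{**})<f(x^*)$.*

*Proof* Add a leading bit to the strings of a LocalOpt instance. On the strings $0w$, keep the original instance. Put $S(1w)=10\cdots0$ and $V(1w)=2^l+w$, reading $w$ as an integer. The only new sink is $10\cdots0$, and its value exceeds all the original values.

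Apply Theorem 8, and take $x^*=p(10\cdots0)$ and $x'=p(00\cdots0)$. Every local minimizer other than $x^*$ determines a sink of the original instance. □

Condition (D3) of [17] requires the non-corner local minimizers of a discrete global descent function to be the local minimizers of $f$ that improve on $x^*$. By Corollary 11, computing such a point is PLS-hard for trivariate polynomials of unrestricted degree, whichever auxiliary function is used.

## 5 Concluding remarks

For polynomials whose degree is part of the input, discrete local minimization passes from polynomial time to PLS-completeness between two and three variables. The hardness also holds for every neighbourhood system that contains the axial steps, because its local minimizers are among those considered here.

The instances constructed have exponentially long sides and a large, though polynomially bounded, degree. They are worst cases and do not conflict with the computational results in [17]. Our proof uses the growth of the degree in several places, most visibly in Lemma 3, which separates an exact zero from an exponentially small residual. It does not decide the complexity of $(LM)$ for three variables and a fixed degree of at least four.
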